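# On the roughest activation functions that admit an infinite-depth limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the Lipschitz assumption can be relaxed in the infinite-depth limit of finite-width residual networks with Gaussian weights. We call an activation stable if small changes of the input and the weights have a small effect on the output as the depth diverges. We show that all activations with a given modulus of continuity are stable if and only if an explicit integral diverges. The borderline modulus is $\sqrt r$ at width 1, $r\log(1/r)$ at width 2, and $r\sqrt{\log(1/r)}$ from width 3 on. Beyond it, at every width $n\ge2$, the network can fail to have any limit in distribution as a function of its input. We further construct, for every $N\ge2$, an activation that is stable exactly at the widths below $N$. Lastly, our examples show that the Yamada–Watanabe uniqueness conditions are sharp for uniformly elliptic equations in every dimension.

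## 1 Introduction

Very deep residual networks (ResNets) become tractable when their layers are viewed as the time steps of a differential equation. With independent Gaussian weights and blocks scaled by $1/\sqrt L$, where $L$ is the depth, this is a stochastic differential equation (SDE). Two limits have received particular attention.

- *Fixed width*: diffusion limits were obtained in [1, 2, 3]. Hayou [1] treats Lipschitz and locally Lipschitz activations, for one input (Proposition 1 there) and for several inputs (Proposition 5), using the strong convergence of the Euler scheme. That paper also discusses a change of regime between widths 3 and 4, and asks how the outputs for different inputs are correlated.
- *Large width*: for ReLU, the pre-activations become Gaussian when the width also diverges, and the two limits commute [1, 4].

Continuity of the activation is enough to make the pre-activations tight, provided it grows at most linearly. *How much more is needed for the infinite-depth network to be a function of its input and its weights?* This is a question about pathwise uniqueness. The closest results fall into three groups.

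- *Sufficient conditions*: Yamada and Watanabe [5, 6] gave integral conditions on the modulus of continuity of the diffusion coefficient, in dimension 1, in dimension 2 for scalar coefficients, and in general dimension. The classical examples of their sharpness, and the later one of Swart [7], have a coefficient that vanishes at the starting point. In dimension at least 2, our diffusion starts from a Gaussian vector and never visits a prescribed point.
- *Non-degenerate counterexamples*: Barlow [8] constructed one-dimensional coefficients, bounded away from zero and Hölder of any given order below $1/2$, with no strong solution. Hess-Childs and Rowan [9] recently proved sharp pathwise non-uniqueness for additive noise, where the irregularity lies in the drift.
- *Spontaneous stochasticity*: in rough isotropic Brownian vector fields, particles that start together can separate [10, 11]. There the noise is infinite-dimensional and homogeneous in space, so the distance between two particles is itself a diffusion. A ResNet has finitely many noises, and this reduction is unavailable.

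We make four contributions.

1. We show that the Yamada–Watanabe integrals are the exact thresholds for ResNets, for every concave modulus and every width. Sufficiency is essentially their result. Necessity is new, and to our knowledge it is also new for uniformly elliptic SDEs with finitely many noises.
2. We find the threshold on the Sobolev scale. For non-vanishing activations, $\phi'\in L^2_{\rm loc}$ suffices at every width. From width 2 on, no smaller exponent suffices, even for monotone activations.
3. We show that stability can be lost at any prescribed width.
4. We give an activation that is stable at every finite width and loses stability in the infinite-depth-then-infinite-width limit.

The plan of perturbing the equation and letting oscillations of the coefficient separate two solutions goes back to Barlow. Our main tool is an averaging estimate that loses only a constant factor at each scale. All proofs are collected in the appendix.

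## 2 Stability in the infinite-depth limit

We use the architecture of [1], with width $n$, depth $L$ and input $x\in\mathbb R^d\setminus\{0\}$:
$$Y_0=W_{in}x,\qquad Y_l=Y_{l-1}+\frac1{\sqrt L}W_l\,\phi(Y_{l-1}),\quad l=1,\dots,L.\tag{1}$$
The weights are independent, with $W_l^{ij}\sim\mathcal N(0,1/n)$ and $W_{in}^{ij}\sim\mathcal N(0,1/d)$. The activation $\phi$ acts coordinatewise. It is always assumed continuous and of at most linear growth.

To compare depths, write $W_l=\sqrt{L/n}\,(B_{l/L}-B_{(l-1)/L})$, where $B$ is an $n\times n$ matrix of independent Brownian motions. Then (1) is the Euler scheme of
$$dX_t=n^{-1/2}\,dB_t\,\phi(X_t),\qquad t\in[0,1].\tag{2}$$
For a single input, [1] uses the following equation, which has the same generator and an $n$-dimensional Brownian motion $\hat B$:
$$dX_t=n^{-1/2}\|\phi(X_t)\|\,d\hat B_t.\tag{3}$$

For $\varepsilon\in[0,1/2]$, let $B^\varepsilon=(1-\varepsilon)B+\sqrt{2\varepsilon-\varepsilon^2}\,\tilde B$, where $\tilde B$ is an independent copy of $B$. Let $Y'$ be the network with input $x'$, the same $W_{in}$, and weights built from $B^\varepsilon$. Put
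$$D_L(\varepsilon,x')=\mathbb E\|Y'_L-Y_L\|^2 .$$

**Definition 1.** The activation $\phi$ is *stable at width $n$* if, for every $x\neq0$, we have $D_L(\varepsilon,x')\to0$ as $(L,\varepsilon,x')\to(\infty,0,x)$.

It is *unstable at width $n$* if there is $c>0$, locally uniform in $x\ne0$, such that
$$\liminf_{L\to\infty}D_L(\varepsilon,x')\ge c$$
whenever $\varepsilon>0$, and also whenever $n\ge2$ and $x'\ne x$.

Instability is much stronger than the failure of stability, since $c$ does not depend on the size of the perturbation. The next result relates both notions to the existence of the limit.

**Proposition 1.** *Let $V\subset\mathbb R^d$ be a ball.*

1. *If (2) has pathwise uniqueness, then $\phi$ is stable at width $n$. Moreover, $Y_L(x)$ converges in mean square, both for each $x$ and as a random element of $L^2(V;\mathbb R^n)$.*
2. *If $\phi$ is unstable at width $n$, then for $x\neq0$ no subsequence of $Y_L(x)$ converges in probability. If also $n\ge2$, then no subsequence of the functions $x\mapsto Y_L(x)$ converges in distribution in $L^2(V;\mathbb R^n)$.*

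The proof is in Appendix A.3. If $\phi$ has no zeros, the solution of (3) is unique in law [12], so the law of $Y_L(x)$ converges for each single input. Instability can therefore be invisible in these marginal laws.

## 3 Different thresholds depending on the width

### 3.1 Continuous activations

A *modulus* is a continuous, concave, nondecreasing function $\rho$ on $[0,1]$ that vanishes exactly at $0$. We write $\phi\in\mathcal C^\rho$ if $|\phi(y)-\phi(y')|\le C\rho(|y-y'|)$ whenever $|y-y'|\le1$. Define
$$I_n(\rho)=\int_0^1\frac{w_n(r)}{\rho(r)^2}\,dr,\qquad w_1(r)=1,\quad w_2(r)=r\log\frac er,\quad w_n(r)=r\ \ (n\ge3).$$

**Theorem 1 (Exact threshold).** *Let $\rho$ be a modulus and $n\ge1$.*

1. *If $I_n(\rho)=\infty$, then for every $\phi\in\mathcal C^\rho$, equations (2) and (3) have pathwise uniqueness, and $\phi$ is stable at width $n$.*
2. *Suppose that $I_n(\rho)<\infty$. Let $\phi_0$ be a Lipschitz activation that is positive on a compact interval $J$ of positive length. Then there is $\phi\in\mathcal C^\rho$, equal to $\phi_0$ outside $J$ and as close to $\phi_0$ as we wish in the uniform norm, that is unstable at width $n$. For this $\phi$, neither (2) nor (3) has a strong solution started from $W_{in}x$.*

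The proof is in Appendix C. For two standard families, the whole class $\mathcal C^\rho$ is stable exactly in the following cases.

| $\rho(r)$ near $0$ | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $r^\alpha$, $0<\alpha\le1$ | $\alpha\ge1/2$ | $\alpha=1$ | $\alpha=1$ |
| $r\log^p(1/r)$, $p\ge0$ | all $p$ | $p\le1$ | $p\le1/2$ |

The reason is as follows. The difference of two infinite-depth networks is a time-changed $n$-dimensional Brownian motion, and $w_n(r)\,dr$ is roughly the time such a motion spends at distance $r$ from its starting point. At that distance the clock runs at speed at most $C\rho(r)^2$. For a suitable activation this speed is attained on average, and then $I_n(\rho)$ controls the time needed to separate from distance zero.

**Corollary 1.** *If $I_n(\rho)<\infty$, there is $\sigma:\mathbb R^n\to[1,2]$ with modulus of continuity $O(\rho)$ such that $dX_t=\sigma(X_t)\,d\hat B_t$ has no strong solution from any starting point.*

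In particular, in every dimension $n\ge2$ this happens for a scalar, time-independent, uniformly elliptic coefficient that is Hölder of every order below $1$.

### 3.2 Monotone activations

The examples above oscillate at all scales, while many activations in use are monotone. Monotonicity does not prevent instability.

**Theorem 2 (Sobolev threshold).**

1. *If $\phi$ has no zeros and is locally absolutely continuous with $\phi'\in L^2_{\rm loc}$, then it is stable at every width.*
2. *There is a nondecreasing, absolutely continuous $\phi:\mathbb R\to[1,2]$, Hölder of every order below $1$ and with $\phi'\in L^p$ for every $p\in[1,2)$, that is unstable at every width $n\ge2$.*

The proof is in Appendix D. The first part uses the maximal function argument of [13, 14], applied to one coordinate at a time.

## 4 Change of regime at a general width

### 4.1 Critical widths

Theorem 1 concerns the worst activation in a class, and it does not distinguish between widths $n\ge3$. An individual activation can distinguish between them.

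**Theorem 3 (Every width can be critical).** *For every integer $N\ge2$, there is $\phi:\mathbb R\to[1,2]$, with modulus of continuity $O(r\log^3(1/r))$, that is stable at all widths $n<N$ and unstable at all widths $n\ge N$.*

The proof is in Appendix E. We distribute the frequencies of a rough function among $N$ disjoint intervals. To separate, two networks must pass through all small scales in an arbitrarily short time. This requires a neuron in each of the $N$ intervals at once.

### 4.2 The infinite-width limit

With infinitely many intervals, no finite network has enough neurons, but the infinite-width limit does.

**Theorem 4 (Infinite-depth-then-infinite-width limit).** *There is $\phi:\mathbb R\to[1,2]$, with modulus of continuity $O(r\log^3(1/r))$, that is stable at every width and has the following property. For every $x\ne0$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\,\liminf_{L\to\infty}\ \frac1nD_L(\varepsilon,x')\ge c$$
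*whenever $\|x'\|=\|x\|$ and $(\varepsilon,x')\ne(0,x)$.*

The proof is in Appendix F.

## 5 Practical implications

**Scaling and stability.** The factor $1/\sqrt L$ controls the size of the pre-activations for all the activations considered here. Control of the dependence on the input also requires regularity. ReLU, Tanh and GeLU are Lipschitz and hence stable, but from width 2 on the margin in the modulus of continuity is only logarithmic.

**Transfer across widths.** By Theorem 3, stability at all widths up to a given one does not imply stability at the next.

## 6 Conclusion and limitations

We identified the exact modulus of continuity, and the exact Sobolev exponent for $n\geq 2$, under which the infinite-depth limit of a finite-width ResNet is guaranteed to be stable.

Our results concern initialization only. They rule out a limiting network function, but they do not decide whether the joint law at finitely many fixed, distinct inputs converges. At width 1 we prove sensitivity to the weights only. We also do not know whether, for an activation without zeros, instability at one width implies instability at all larger widths.

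# Appendix

## A Tools from stochastic calculus

### A.1 Pairs of solutions

Equations (2) and (3) both have the form $dX=dB\,\sigma(X)$, with $B$ an $n\times m$ Brownian matrix. For (2), $m=n$ and $\sigma=n^{-1/2}\phi$. For (3), $m=1$ and $\sigma=n^{-1/2}\|\phi\|$. If $\phi\in\mathcal C^\rho$, then in both cases
$$\|\sigma(y+z)-\sigma(y)\|\le K\rho(\|z\|),\qquad \|z\|\le1.\tag{4}$$

An *$\varepsilon$-pair* consists of solutions $X,X'$ driven by $B,B^\varepsilon$, in a common filtration $(\mathcal F_t)$ for which $(B,\tilde B)$ is a Brownian motion. Initial values are square integrable. The difference $\Delta=X'-X$ is then a square-integrable martingale, with $d\langle\Delta^i,\Delta^j\rangle_t=\delta_{ij}v_t\,dt$ and
$$v_t=(1-\varepsilon)\|\sigma(X'_t)-\sigma(X_t)\|^2+\varepsilon\big(\|\sigma(X_t)\|^2+\|\sigma(X_t')\|^2\big).\tag{5}$$
We use three standard facts.

**Time change** [15, Chapter V]. On an enlarged probability space, $\Delta_t=\beta_{A_t}$, where $A_t=\int_0^tv_u\,du$ and $\beta$ is an $n$-dimensional Brownian motion started from $\Delta_0$.

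**Compactness** (Skorokhod's argument, as in [16, 17]). Consider two sequences of networks with depths tending to infinity and convergent inputs, driven by $B$ and $B^{\varepsilon_k}$, where $\varepsilon_k\to\varepsilon$. Their interpolated paths have bounded fourth moments and are tight jointly with $(W_{in},B,\tilde B)$. Every limit point is an $\varepsilon$-pair for (2). In particular, second moments pass to the limit.

**Continuity in the noise.** If $X_0$ is independent of $(B,\tilde B)$ and $F(X_0,B)$ is square integrable, then
$$\mathbb E\|F(X_0,B^\varepsilon)-F(X_0,B)\|^2\to0\quad\text{as }\varepsilon\to0.\tag{6}$$
This is clear for bounded continuous $F$. It extends by density, since $(X_0,B^\varepsilon)$ has the law of $(X_0,B)$.

### A.2 Brownian occupation times

Let $T_R=\inf\{u:\|\beta_u\|\ge R\}$. Write $\bar f(r)$ for the mean of $f$ over the sphere of radius $r$.

**Lemma 1.**

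1. *If the law of $\beta_0$ is invariant under orthogonal maps, $f\ge0$ and $R\le1$, then*
$$\mathbb E\int_0^{T_R}f(\beta_u)\,du\le2\int_0^Rw_n(r)\bar f(r)\,dr.$$
2. *If $\beta_0=0$ and $I_n(\rho)=\infty$, then almost surely $\int_0^{T_R}\rho(\|\beta_u\|)^{-2}du=\infty$ for all $R\in(0,1]$.*

*Proof.* By invariance we may replace $f$ by $\bar f(\|\cdot\|)$. From initial radius $a<R$, the Green function of the Bessel process gives the expectation
$$2\int_0^R\bar f(r)\,r^{n-1}\int_{r\vee a}^Rt^{1-n}\,dt\,dr.$$
This is largest at $a=0$. The kernel $r^{n-1}\int_r^Rt^{1-n}dt$ is at most $w_n(r)$, and is comparable to $w_n(r)$ as $r\to0$. This proves the first part.

For the second, let $Z_M=\int_0^{T_R}(\rho(\|\beta_u\|)^{-2}\wedge M)\,du$. Then $\mathbb EZ_M\to\infty$ as $M\to\infty$. The Markov property and the maximality at $a=0$ give $\mathbb EZ_M^2\le2(\mathbb EZ_M)^2$. By the Paley–Zygmund inequality, the untruncated integral is infinite with probability at least $1/8$. These events decrease as $R\downarrow0$, and Blumenthal's zero-one law applies to their intersection. ∎

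### A.3 Proof of Proposition 1

Assume pathwise uniqueness. Along any sequence $(L,\varepsilon,x')\to(\infty,0,x)$, every limit point is a $0$-pair with $\Delta_0=0$. Hence $D_L\to0$. The same argument, with two sequences of depths, shows that $Y_L(x)$ is Cauchy in mean square. Dominated convergence in $x$ gives the statement in $L^2(V;\mathbb R^n)$.

Now assume instability. If a subsequence of $Y_L(x)$ converged in probability to $F(X_0,B)$, then along it $D_L(\varepsilon,x)$ would converge to the expectation in (6). This is impossible for small $\varepsilon>0$.

Finally, let $n\ge2$ and suppose that a subsequence of the functions $Y_L$ converges in distribution to $F$. Fix a closed ball $V'$ in the interior of $V$ with $0\notin V'$. For small $h\ne0$, put
$$\Phi_h(f)=\int_{V'}\|f(x+h)-f(x)\|^2dx.$$
This functional is continuous and at most $4\|f\|_{L^2(V)}^2$. The moment bound and Fatou's lemma give $\mathbb E\Phi_h(F)=\lim\mathbb E\Phi_h(Y_L)\ge c|V'|$. But translations are continuous in $L^2$, so $\mathbb E\Phi_h(F)\to0$ as $h\to0$, a contradiction. ∎

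## B Technical results

Constants $c,C>0$ may depend on $n$ and $\phi$. They do not depend on the scale $r$ or on the perturbation $(\varepsilon,x')$.

### B.1 Separation by averaging

**Lemma 2.** *Suppose that (4) holds for a positive nondecreasing $\rho$ on $(0,1]$ with $\rho(0+)=0$. Let $U$ be a nonempty bounded open set such that $\sigma$ has no zero on $\overline U$. Let $s(r)\in(0,r/2]$ and $\kappa(z)>0$ be continuous functions of $r\in(0,1]$ and of $0<\|z\|\le1$. Assume that, for all sufficiently small $r=\|z\|>0$, with $s=s(r)$ and $\ell=s/\rho(r)$:*

- *(a) for every $y\in U$ and $\xi$ uniform on $y+[0,\ell]^n$, we have $\mathbb E\|\sigma(\xi+z)-\sigma(\xi)\|^2\ge\kappa(z)^2$;*
- *(b) $K\rho(s)\le\kappa(z)/2$, and $\kappa(z')\le C\kappa(z)$ whenever $\|z'-z\|\le s$.*

*Assume also that*

- *(c) $\int_0^1w_n(r)\,\overline{\kappa^{-2}}(r)\,dr<\infty$.*

*Then $dX=dB\,\sigma(X)$ has no strong solution from any square-integrable $X_0$ with $\mathbb P(X_0\in U)>0$. In the case of equation (2), $\phi$ is unstable at width $n$.*

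*Proof.* Consider an $\varepsilon$-pair such that the law of $\Delta_0$ is invariant under orthogonal maps. Suppose that $\varepsilon>0$, or that $n\ge2$ and $\Delta_0\ne0$ almost surely. For small $R$, let
$$\tau=1\wedge\inf\{t:X_t\notin U\text{ or }\|\Delta_t\|\ge R\}.$$
Before $\tau$, we have $c\le\|\sigma(X_t)\|\le C$.

Moreover, $\Delta$ spends no time at $0$ before $\tau$. If $\varepsilon>0$, this holds because $v_t>0$ and $\beta$ spends no time at $0$. In the other case, $\beta$ never hits $0$.

Fix $\delta\in(0,R)$. Set $\tau_0=0$, $z_k=\Delta_{\tau_k}$, and, as long as $\tau_k<\tau$,
$$\tau_{k+1}=\tau\wedge\inf\{t\ge\tau_k:\|\Delta_t-z_k\|=s_k\}.$$
Here $s_k=s(\|z_k\|)$ if $\|z_k\|\ge\delta$, in which case we call the step *regular*, and $s_k=\delta$ otherwise. The radii are bounded below, so $\tau$ is reached after finitely many steps.

*Step 1: the duration of a regular step.* Condition on $\mathcal F_{\tau_k}$. Write $z=z_k$ and $\kappa=\kappa(z)$, with $r,s,\ell$ as in the statement, and define
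$$g(y)=\big(\|\sigma(y+z)-\sigma(y)\|-\kappa/2\big)_+^2 .$$
The function $g$ is uniformly continuous and at most $K^2\rho(r)^2$. By (4), (5) and (b), we have $v_t\ge g(X_t)/2$ throughout the step, however $\Delta$ and $X$ are correlated. Optional stopping for $\|\Delta_t-z\|^2$ therefore gives
$$\mathbb E\int_{\tau_k}^{\tau_{k+1}}g(X_t)\,dt\le\frac{2s^2}n.\tag{7}$$

Let $P_u$ be the heat semigroup. The density of $\mathcal N(y,\ell^2I)$ is at least $c\ell^{-n}$ on $y+[0,\ell]^n$. Hence (a) and Minkowski's inequality give
$$P_{\ell^2}g\ge c\kappa^2\quad\text{on }U.\tag{8}$$

For $0<\eta<\ell^2$, the smooth function $F=\int_\eta^{\ell^2}P_ug\,du$ satisfies
$$0\le F\le \ell^2K^2\rho(r)^2=K^2s^2,\qquad \tfrac12\operatorname{Tr}\nabla^2F=P_{\ell^2}g-P_\eta g.$$
The bracket of $X$ is $\|\sigma(X_t)\|^2I\,dt$. Applying Itô's lemma to $F(X_t)$ and letting $\eta\to0$, we obtain
$$\mathbb E\int_{\tau_k}^{\tau_{k+1}}(P_{\ell^2}g-g)(X_t)\,\|\sigma(X_t)\|^2dt\le K^2s^2 .$$
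Together with (7) and (8), this yields
$$\mathbb E[\tau_{k+1}-\tau_k\mid\mathcal F_{\tau_k}]\le C\,s_k^2\,\kappa(z_k)^{-2}.\tag{9}$$

*Step 2: summing over the steps.* Apply the same rule for the radii to the path of $\beta$, obtaining times $u_0=0,u_1,\dots$, for as long as $u_k<T_R$. On $\{\tau_k<\tau\}$ we have $u_k<T_R$ and $z_k=\beta_{u_k}$.

A regular step of $\beta$ has conditional mean duration $s_k^2/n$ and ends before $T_{2R}$. During it, $\kappa(\beta_{u_k})^{-2}\le C\kappa(\beta_u)^{-2}$ by (b). During the other steps, $\|\Delta\|\le2\delta$. Summing (9) gives
$$\mathbb E\tau\le C\,\mathbb E\int_0^{T_{2R}}\kappa(\beta_u)^{-2}du+\mathbb E\int_0^\tau\mathbf 1_{\{\|\Delta_t\|\le2\delta\}}dt .$$
The last term vanishes as $\delta\to0$. By Lemma 1 and (c),
$$\mathbb E\tau\le C\int_0^{2R}w_n(r)\,\overline{\kappa^{-2}}(r)\,dr\longrightarrow0\quad\text{as }R\to0,\tag{10}$$
uniformly over the pairs considered.

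*Step 3: conclusion.* Fix a ball $U'$ with closure in $U$, and suppose that $\mathbb P(X_0\in U')\ge p>0$. We have $\mathbb P(\tau=1)\le\mathbb E\tau$ and
$$\mathbb P(X_0\in U',\,X_\tau\notin U)\le C\,\mathbb E\|X_\tau-X_0\|^2\le C\,\mathbb E\tau.$$
By (10), there is $R$, depending on the pair only through $U'$ and $p$, such that $\mathbb P(\|\Delta_\tau\|\ge R)\ge p/2$. Since $\|\Delta\|^2$ is a submartingale,
$$\mathbb E\|\Delta_1\|^2\ge pR^2/2.\tag{11}$$

A strong solution $X=F(X_0,B)$ would form an $\varepsilon$-pair with $F(X_0,B^\varepsilon)$, and (11) would contradict (6).

For the networks, every limit point as $L\to\infty$ is an $\varepsilon$-pair with $X_0=W_{in}x$ and $\Delta_0=W_{in}(x'-x)$. The latter is an isotropic Gaussian vector, nonzero almost surely if $x'\ne x$. Also, $\mathbb P(W_{in}x\in U')$ is positive and continuous in $x\neq0$. Thus (11) gives instability. ∎

### B.2 A lacunary series

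Call $\rho:(0,1]\to(0,\infty)$ *admissible* if $\rho(r)/r^{1/3}$ is nondecreasing and $\rho(r)/r$ is nonincreasing and unbounded. Such a function is continuous, and we define $\mathcal C^\rho$ as before. We use the classical device of realizing $\rho$ by a lacunary series.

Put $M_j=4^j\rho(1)$. Choose $1=r_0>r_1>\cdots$ with $\rho(r_j)=M_jr_j$, and set $a_j=\rho(r_j)$. Admissibility gives
$$r_{j+1}\le r_j/8,\qquad a_{j+1}\le a_j/2,\qquad M_jr\le\rho(r)\le4M_jr\quad\text{for }r_{j+1}<r\le r_j .$$
For such $r$,
$$\sum_{k\ge0}a_k\min(2,r/r_k)\le\tfrac43M_jr+4a_{j+1}\le6\rho(r).\tag{12}$$
For a set $S$ of indices, let
$$\psi_S(y)=\sum_{k\in S}a_k\cos(y/r_k).$$
Then $|\psi_S|\le2\rho(1)$, and $\psi_S\in\mathcal C^\rho$ by (12).

**Lemma 3.** *Let $j\in S$ and $|\delta|\le r\le r_j$. If $\xi$ is uniform on an interval of length $\ell$, then the standard deviation of $\psi_S(\xi+\delta)-\psi_S(\xi)$ is at least*
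$$\tfrac14M_j|\delta|-36\,\rho(r)\,r_j/\ell .$$

*Proof.* The increment is $G=\sum_{k\in S}\operatorname{Re}(b_ke^{\mathrm i\xi/r_k})$, where $b_k=a_k(e^{\mathrm i\delta/r_k}-1)$. We have $|b_j|\ge M_j|\delta|/2$, and $\sum|b_k|\le6\rho(r)$ by (12).

In $Ge^{-\mathrm i\xi/r_j}$, the constant term is $b_j/2$, and every other frequency has absolute value at least $1/(2r_j)$. Since $|\mathbb Ee^{\mathrm i\omega\xi}|\le2/(|\omega|\ell)$,
$$\big|\mathbb E[(G-\mathbb EG)e^{-\mathrm i\xi/r_j}]-b_j/2\big|\le(24+12)\,\rho(r)\,r_j/\ell .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Let $J_1,\dots,J_n$ be compact intervals of positive length, and let $U$ be the product of their open middle thirds. Suppose that on $J_i$ we have $\phi>0$ and $\phi^2=h+\theta\psi_{S_i}$, where $\theta>0$ and $h$ is $H$-Lipschitz. Let $r=\|z\|$ and $\ell$ be small, let $y\in U$, and let $\xi$ be uniform on $y+[0,\ell]^n$. Then, for both choices of $\sigma$, every $i$, and every $j\in S_i$ with $r_j\ge r$,*
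$$\big(\mathbb E\|\sigma(\xi+z)-\sigma(\xi)\|^2\big)^{1/2}\ge c_0M_j|z_i|-C\big(Hr+\rho(r)r_j/\ell\big),$$
*where $c_0>0$ and $C$ do not depend on $y,z,\ell,j$.*

*Proof.* Both $\xi$ and $\xi+z$ lie in $\prod_iJ_i$, where $\|\phi\|$ is bounded. By the reverse triangle inequality,
$$\|\sigma(\xi+z)-\sigma(\xi)\|\ge c\,\Big|\sum_{k=1}^n\big(\phi(\xi_k+z_k)^2-\phi(\xi_k)^2\big)\Big|.$$
The summands are independent, so the $L^2$ norm of the sum is at least the standard deviation of the $i$-th one. Apply Lemma 3, and bound the increment of $h$ by $Hr$. ∎

## C Proof of Theorem 1 and Corollary 1

**Part 1.** Take a $0$-pair with $\Delta_0=0$. By (4) and (5),
$$\int_0^{A_1}\frac{\mathbf 1_{\{0<\|\beta_u\|\le1\}}}{\rho(\|\beta_u\|)^2}\,du=\int_0^1\frac{\mathbf 1_{\{0<\|\Delta_t\|\le1\}}}{\rho(\|\Delta_t\|)^2}\,v_t\,dt\le K^2 .$$
By Lemma 1, this forces $A_1=0$. Hence $\Delta=0$, and Proposition 1 gives stability.

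**Part 2.** We first reduce to an admissible function. Let
$$\tilde\rho(r)=\inf_{r\le t\le1}\rho(t)(r/t)^{1/3}.$$
Then $\tilde\rho\le\rho$, and $\tilde\rho(r)/r^{1/3}$ is nondecreasing.

To see that $\tilde\rho(r)/r$ is nonincreasing, let $r<r'$ and $t\ge r$. We claim that
$$\tilde\rho(r')\le(r'/r)\,\rho(t)(r/t)^{1/3}.$$
For $t\ge r'$ this follows from the definition. For $t<r'$ it follows from $\tilde\rho(r')\le\rho(r')\le\rho(t)r'/t$, which holds by concavity.

Since $\rho$ is nondecreasing, $t^{2/3}\rho(t)^{-2}\le2\int_{t/2}^tu^{-1/3}\rho(u)^{-2}du$. Therefore
$$\tilde\rho(r)^{-2}\le2r^{-2/3}\int_{r/2}^1u^{-1/3}\rho(u)^{-2}du .$$
We also have $\int_0^{2u\wedge1}w_n(r)r^{-2/3}dr\le Cu^{1/3}w_n(u)$. Fubini's theorem gives $I_n(\tilde\rho)\le CI_n(\rho)<\infty$. As $w_n(r)\ge r$, the ratio $\tilde\rho(r)/r$ must be unbounded. Thus $\tilde\rho$ is admissible, and we rename it $\rho$.

Let $\psi$ be the full series of Appendix B.2. Let $\chi$ be a Lipschitz cutoff supported in $J$ and equal to $1$ on a subinterval $J'$. Define
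$$\phi=(\phi_0^2+\theta\chi\psi)^{1/2}\ \text{ on }J,\qquad\phi=\phi_0\ \text{ elsewhere}.$$
For small $\theta>0$, this function is positive on $J$, belongs to $\mathcal C^\rho$, and is uniformly close to $\phi_0$.

We check the hypotheses of Lemma 2 with $s(r)=\eta r$, where $\eta\le1/2$ is chosen below. For $r_{j+1}<r\le r_j$, we have
$$\ell=\eta r/\rho(r)\to0,\qquad r_j/\ell\le4a_j/\eta\to0\qquad\text{as }r\to0.$$
Apply Lemma 4 with all $J_i=J'$ and a coordinate such that $|z_i|\ge r/\sqrt n$. Its main term is at least $c_0\rho(r)/(4\sqrt n)$, and its error is $o(\rho(r))$. Hence (a) holds with
$$\kappa(z)=\frac{c_0}{8\sqrt n}\,\rho(\|z\|).$$
Since $\rho(\eta r)\le\eta^{1/3}\rho(r)$ and $\rho(3r/2)\le\frac32\rho(r)$, condition (b) holds for small $\eta$. Condition (c) is $I_n(\rho)<\infty$. Lemma 2 now gives all the claims.

For Corollary 1, take $\phi^2=2+\psi/(2\rho(1))$ on the whole line and $\sigma=n^{-1/2}\|\phi\|$. The same verification applies to any intervals $J_i$, so $U$ can be chosen to contain any given starting point. ∎

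## D Proof of Theorem 2

**Part 1.** Take a $0$-pair for (2) with $\Delta_0=0$. Stop it at the first time $\zeta$ at which $X$ or $X'$ leaves $(-b,b)^n$, or at time 1 if that is earlier.

Let $g$ be the uncentered maximal function of $\phi'\mathbf 1_{[-b,b]}$. Then $g\in L^2(\mathbb R)$, and $|\phi(y')-\phi(y)|\le g(y)|y'-y|$ for distinct $y,y'\in[-b,b]$. It follows that
$$\int_0^{A_\zeta}\|\beta_u\|^{-2}du\le\sum_{i=1}^n\int_0^\zeta g(X^i_t)^2dt.$$
Before $\zeta$, the rate $d\langle X^i\rangle_t/dt$ is bounded below. The local time of $X^i$ is almost surely bounded in the space variable. By the occupation times formula, the right-hand side is therefore finite. Lemma 1 with $\rho(r)=r$ gives $A_\zeta=0$. Let $b\to\infty$ and apply Proposition 1.

**Part 2.** For $j\ge1$, let $g_j$ be the indicator of $2^{-j}\big(\mathbb Z+[0,4^{-\sqrt j}]\big)$, and let $m_j=j^22^{\sqrt j}$. Define
$$\phi(y)=1+\theta\int_{-\infty}^y\mathbf 1_{[0,1]}(u)\sum_{j\ge1}m_jg_j(u)\,du .$$
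The norms $\|m_jg_j\|_{L^p[0,1]}=j^22^{-(2/p-1)\sqrt j}$ are summable for $1\le p<2$. So $\phi'\in L^p$ for these $p$, and $1\le\phi\le2$ for small $\theta>0$.

The integral of $g_j$ over an interval of length $r$ is at most
$$4^{-\sqrt j}r+\min(r,2^{-j})\le4^{-\sqrt j}r+2^{-(1-\alpha)j}r^\alpha .$$
Multiplying by $m_j$ and summing shows that $\phi$ is Hölder of every order $\alpha<1$.

Apply Lemma 2 to equation (2), with
$$U=(1/3,2/3)^n,\qquad\rho(r)=r^{0.9},\qquad s(r)=r^{1.2}/2,\qquad\ell=r^{0.3}/2.$$
Choose $j$ with $4^{-j-1}<r\le4^{-j}$, and $i$ with $|z_i|\ge r/\sqrt n$. As $r\to0$, the period of $g_j$ is $o(\ell)$, and the components of its support are much longer than $r$. With probability at least $4^{-\sqrt j}/4$, the points $\xi_i$ and $\xi_i+z_i$ thus lie in the same component. On that event,
$$|\phi(\xi_i+z_i)-\phi(\xi_i)|\ge\theta m_j|z_i|,$$
because all terms of $\phi'$ are nonnegative.

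The expectation in (a) is therefore at least $cj^4r^2$, and we may take $\kappa(z)=c\|z\|\log^2(e/\|z\|)$. Condition (b) holds since $\rho(s)\le r^{1.08}$. Condition (c) holds for every $n\ge2$. ∎

## E Proof of Theorem 3

**Construction.** Let $\lambda(r)=5+\log(1/r)$ and $\rho(r)=r\lambda(r)^3$. This function is admissible, and in Appendix B.2 we get
$$M_j=125\cdot4^j,\qquad r_j=\exp(5-5\cdot4^{j/3}).$$
Split the indices $j\ge1$ into the blocks $[7^k,7^{k+1})$, $k\ge0$. Colour the blocks cyclically with $1,\dots,N$, and write $\gamma(j)$ for the colour of $j$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-1,1]$, and zero outside $(-3/2,3/2)$. Define $\phi>0$ by
$$\phi(y)^2=2+\frac1{2\rho(1)}\sum_{j\ge1}\chi(y-4\gamma(j))\,a_j\cos(y/r_j).\tag{13}$$
Then $1\le\phi^2\le3$, and $\phi\in\mathcal C^\rho$ by (12).

**Stability for $n<N$.** Suppose that block $k$ has colour $i$, and that $y,y'\notin(4i-\frac32,4i+\frac32)$. The terms of this block vanish at both points. Bounding the earlier terms by their Lipschitz constants and the later terms by their amplitudes gives
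$$|\phi(y)-\phi(y')|\le C\big(4^{7^k}|y-y'|+a_{7^{k+1}}\big).\tag{14}$$

Take a $0$-pair and a stopping time $\zeta\le1$ with $\Delta_\zeta=0$. Let $\zeta'$ be the first later time at which $X$ or $X'$ is at distance $1/2$ from $X_\zeta$, capped at $1$. Let $E_i\in\mathcal F_\zeta$ be the event that no coordinate of $X_\zeta$ lies in $(4i-2,4i+2)$. These intervals are disjoint, so $E_1,\dots,E_{n+1}$ cover the probability space.

On $E_i$, inequality (14) applies to every coordinate during $[\zeta,\zeta']$. Gronwall's lemma gives
$$\mathbb E\big[\mathbf 1_{E_i}\|\Delta_{(\zeta+t)\wedge\zeta'}\|^2\big]\le C\,a_{7^{k+1}}^2\exp\big(C\,4^{2\cdot7^k}\big),\qquad t\le1.$$
Since $\log(1/a_{7^{k+1}})\sim5\cdot4^{(7/3)7^k}$, the right-hand side tends to zero along the blocks of colour $i$. Hence $\Delta=0$ on $[\zeta,\zeta']$.

By continuity of the paths, finitely many such intervals, starting from $\zeta=0$, cover $[0,1]$. Pathwise uniqueness follows, and Proposition 1 gives stability.

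**Instability for $n\ge N$.** In Lemma 4, take $J_i=[4i-1,4i+1]$ and $S_i=\gamma^{-1}(i)$ for $i\le N$. For $i>N$, take $J_i=J_1$ and $S_i=S_1$. Here $H=0$.

Write $\lambda=\lambda(r)$ and choose $s(r)=r\lambda^{-4}$, so that $\ell=\lambda^{-7}$. Let $r_{j+1}<r\le r_j$ with $j$ large. Every colour occurs among the indices $j'\in[7^{-N}j,\,j]$. For all these indices, the error in Lemma 4 is
$$C\rho(r)r_{j'}/\ell=Cr\lambda^{10}r_{j'}=o(r),$$
because $\lambda$ grows exponentially in $j$, while $r_{j'}$ decays doubly exponentially in $j$.

We apply Lemma 4 twice. For the largest coordinate of $z$, with an index $j'$ of the corresponding colour, it gives the lower bound $cr$. For the coordinate $\gamma(j)$, with the index $j$, it gives the lower bound $c\lambda^3\min_i|z_i|-o(r)$. Averaging the two bounds proves (a) with
$$\kappa(z)=c\Big(\|z\|+\lambda(\|z\|)^3\min_i|z_i|\Big).$$
Condition (b) holds because $\rho(s)=o(r)$ and $\lambda^3s\le r$.

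For $\omega$ uniform on the unit sphere in dimension $n\ge2$, we have $\mathbb P(\min_i|\omega_i|\le t)\le Ct$. Hence
$$\overline{\kappa^{-2}}(r)\le Cr^{-2}\,\mathbb E\big(1+\lambda^3\min_i|\omega_i|\big)^{-2}\le Cr^{-2}\lambda^{-3}.$$
Since $w_n(r)\le r\lambda$ and $\int_0^1dr/(r\lambda^2)<\infty$, condition (c) holds. Lemma 2 gives instability. ∎

## F Proof of Theorem 4

Use (13), with the blocks coloured by the sequence $1;\,1,2;\,1,2,3;\dots$ Every positive integer colours infinitely many blocks, so the stability argument of Appendix E applies at every width. Note also that $\gamma(j)\le1+\log_7j$.

**The infinite-width equation.** Fix $(\varepsilon,x')$ as in the statement. For each $n$, compactness gives an $\varepsilon$-pair for (2) with $\mathbb E\|\Delta_1\|^2=\liminf_LD_L(\varepsilon,x')$.

The processes $Z^i=(X^i,X'^i)$ have independent, identically distributed, centered Gaussian initial values. They are mutually orthogonal martingales with a common bracket. Let $Q^n_t$ be their initial covariance matrix plus this bracket. Then
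$$\dot Q^n_t=\frac1n\sum_{i=1}^n\Gamma(Z^i_t),\qquad
\Gamma(y,y')=\begin{pmatrix}\phi(y)^2&(1-\varepsilon)\phi(y)\phi(y')\\(1-\varepsilon)\phi(y)\phi(y')&\phi(y')^2\end{pmatrix}.$$

For fixed $\omega\in\mathbb R^2$, the martingales $\exp(\mathrm i\,\omega\cdot Z^i_t+\frac12\omega^\top Q^n_t\omega)$ have mean one. They are pairwise uncorrelated and bounded uniformly in $n$. Consequently,
$$\frac1n\sum_{i=1}^ne^{\mathrm i\omega\cdot Z^i_t}-e^{-\omega^\top Q^n_t\omega/2}\to0\quad\text{in }L^2.$$
The bounded continuous function $\Gamma$ is a locally uniform limit of uniformly bounded trigonometric polynomials. The second moments of the $Z^i_t$ are bounded. It follows that $\dot Q^n_t-\int\Gamma\,d\mathcal N(0,Q^n_t)\to0$ in $L^1$ for each $t$.

The paths $Q^n$ are uniformly Lipschitz, hence tight. Every limit point almost surely solves
$$\dot Q_t=\int\Gamma\,d\mathcal N(0,Q_t).$$
Put $q=Q_{11}+Q_{22}-2Q_{12}$. Since $n^{-1}\mathbb E\|\Delta_1\|^2$ is the expectation of the same combination of the entries of $Q^n_1$, it suffices to bound $q_1$ from below, uniformly in $(\varepsilon,x')$.

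**The lower bound.** Both diagonal entries of $Q$ solve $\dot m=\int\phi^2\,d\mathcal N(0,m)$ from $m_0=\|x\|^2/d$. The right-hand side is smooth in $m>0$, so the two entries agree, and they lie in $[m_0,m_0+3]$. Thus, for $(G,G')\sim\mathcal N(0,Q_t)$, the variables $G'-G$ and $(G+G')/2$ are independent, with variances $q_t$ and $m_t-q_t/4$. Moreover,
$$\dot q_t\ge\tfrac12\,\mathbb E(\phi(G')-\phi(G))^2+2\varepsilon .$$
So $q$ is nondecreasing. It is positive for $t>0$, because $(\varepsilon,x')\neq(0,x)$.

Suppose that $r=\sqrt{q_t}$ is small. Let $r_{j+1}<r\le r_j$ and $i=\gamma(j)$. With probability bounded below, $\delta=G'-G$ satisfies $r/2\le|\delta|\le r$. Given such a $\delta$, the density of $G$ on $[4i-\frac12,4i+\frac12]$ is at least $ce^{-Ci^2}$, with constants depending only on $m_0$. Lemma 3 on this interval, with $\ell=1$, gives
$$\dot q_t\ge c\,e^{-Ci^2}\rho(r)^2 .$$
Now $i\le1+\log_7j$, while $\lambda(r)\ge5\cdot4^{j/3}$. Hence there is $q_*>0$, depending only on $m_0$, such that
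$$\dot q_t\ge q_t\,\lambda(\sqrt{q_t})^2\qquad\text{whenever }0<q_t\le q_*.$$
Decrease $q_*$ so that $\int_0^{q_*}\frac{du}{u\lambda(\sqrt u)^2}<1$. If $q_1\le q_*$, then dividing the last inequality by its right-hand side and integrating over $(0,1]$ gives a contradiction. Therefore $q_1>q_*$, which proves the theorem. ∎
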